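# Perceptrons with one logistic hidden layer: A Bernstein inequality and the necessary number of hidden units for a given function

Claude

*Autonomous unpublished manuscript*

Abstract—**Multilayer perceptrons (MLPs) with one hidden layer of $n$ logistic units and arbitrary real weights are considered. A Bernstein inequality is proved: on a segment which does not cross the transition zone of a steep unit, the function values bound the derivatives at the midpoint, with a factor $n^C$ per derivative. It follows that a bounded function on a cube which such an MLP approximates with $L^2$ error $\varepsilon$ is approximated with error $2\varepsilon$ by a rational function whose degree is polynomial in $n$, the number of inputs and $\log(1/\varepsilon)$. For one input the converse holds as well. Finally, for bounded input weights and a polynomial target of degree at most $n$, a Taylor polynomial of degree at most $n^C$ controls the error on the whole cube. The exponent $C$ is absolute but is not computed.**

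Index Terms—**multilayer perceptron, approximation order, Bernstein inequality, rational approximation, necessary number of hidden units**

## I. Introduction

The size of a multilayer perceptron (MLP) has to be chosen before it is trained. Trenn [1] derived a necessary size by comparing the number of network parameters with the number of Taylor coefficients to be matched at an operating point. His bound concerns the worst target function, and three questions remain:

- How many hidden units does one *given* function need?
- Does a high approximation order imply global accuracy? The sufficient condition in [1, Prop. 7] excludes the standard logistic activation function.
- Does fitting function values produce the right derivatives? How to train for a good approximation order is the closing question of [1].

No answer to the first question can hold for all activation functions: there is an analytic sigmoid for which three units approximate every continuous function on an interval arbitrarily well [2], [3]. This paper treats the logistic function with one hidden layer.

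The three questions share one difficulty. Units with huge output weights can cancel almost completely, and the remainder might be far more complicated than the number of units suggests. It will be shown that this does not happen. The main consequence is the following answer to the first question.

*For approximating a bounded function in the mean square, $n$ logistic units with unrestricted weights can be replaced by a rational function whose degree is polynomial in $n$, the number of inputs and the logarithm of the inverse error. For one input, the two kinds of approximators are equivalent in this sense.*

Connections between networks and rational functions were studied by Williamson and Bartlett [4], Telgarsky [5], and Tang and Townsend [6]. Attali [7] compares networks with polynomials under constraints on the coefficients. If the weights are bounded, the units can be replaced one at a time, but the resulting degree depends on that bound.

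For unrestricted weights, the polynomial bounds on the VC dimension [8] show that rich function classes contain hard members, without saying which ones. Pfaffian multiplicity estimates [9] apply to individual functions but are exponential in $n$. Recent work treats first-layer weights in a bounded part of a lattice [10], and Boolean inputs [11].

The closest predecessor of the inequality below is the Bernstein inequality of Borwein and Erdélyi [12] for real exponential sums, which are the limit of networks whose units are all saturated. Inequalities like that of Theorem 4 are studied for general analytic families in [13]. To the author's knowledge, no such inequalities with polynomial dependence on $n$ have been published for logistic networks.

Section II fixes the model. Section III relates approximation order and accuracy, and Section IV contains the results on the number of hidden units. All proofs are in the Appendix.

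Throughout, $n_0$ is the number of inputs and $K=[-1,1]^{n_0}$ carries the uniform probability measure, with $L^2$ norm $\|\cdot\|_2$. For vectors, $\|\cdot\|$ is the maximum norm and $\|\cdot\|_1$ the sum norm. $\mathcal T_N\{F\}$ is the Taylor polynomial of degree $N$ at zero, and $F^{(k)}(\mathbf x)\mathbf v^k$ is the $k$-th derivative in direction $\mathbf v$. The letter $C$ denotes a sufficiently large absolute constant.

## II. The multilayer perceptron (MLP)

Definition 1 (MLP function and error function): Let $\sigma(t)=1/(1+e^{-t})$ and $n\ge2$. An MLP function with $n$ hidden units is a function

$$f_{\rm MLP}(\mathbf x)=\sum_{j=1}^n a_j\,\sigma(\mathbf w_j\cdot\mathbf x+\theta_j),\qquad a_j,\theta_j\in\mathbb R,\ \mathbf w_j\in\mathbb R^{n_0}.$$

The set $\mathcal E_n$ consists of all error functions $F=f_{\rm MLP}-p$, where $p$ is a real polynomial of degree at most $n$.

The difference of two MLP functions with $n$ units belongs to $\mathcal E_{2n}$. Since $\tanh t=2\sigma(2t)-1$, networks of tanh units are covered as well.

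## III. Approximation order and approximation accuracy

Cauchy's estimate bounds derivatives by values on a complex disc. For MLP functions the values on a real segment suffice.

Theorem 2 (Bernstein inequality): Let $F\in\mathcal E_n$ and let $\mathbf x,\mathbf v\in\mathbb R^{n_0}$ satisfy

$$|\mathbf w_j\cdot\mathbf v|\le\max\{1,|\mathbf w_j\cdot\mathbf x+\theta_j|\},\qquad j=1,\dots,n.\tag{1}$$

Then $|F(\mathbf x+z\mathbf v)|\le2\max_{-1\le t\le1}|F(\mathbf x+t\mathbf v)|$ for all complex $z$ with $|z|\le n^{-C}$. In particular, for all $k$,

$$\boxed{\ |F^{(k)}(\mathbf x)\mathbf v^k|\le 2\,k!\,n^{Ck}\max_{-1\le t\le1}|F(\mathbf x+t\mathbf v)|.\ }$$

The output weights are arbitrary and the units need not be separated from each other. The single unit $\sigma(wx)$ at $x=0$ shows that (1) cannot be omitted. Thus an accurate fit of the function values gives accurate derivatives at most operating points, however the weights were obtained.

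Corollary 3 (From accuracy to order): Let $F\in\mathcal E_n$ satisfy $|F|\le\varepsilon$ on $K$, and let $0<\delta<1$. For all $\mathbf x\in K$ outside a set of measure at most $\delta$,

$$|F^{(k)}(\mathbf x)\mathbf v^k|\le2\,k!\,\big((n+1)n_0n^C/\delta\big)^k\varepsilon\qquad\text{for all }k\text{ and }\|\mathbf v\|\le1 .$$

If $\|\mathbf w_j\|_1\le\Omega$ for all $j$, where $\Omega\ge1$, then at $\mathbf x=0$ the bound $2k!(\Omega n^C)^k\varepsilon$ holds.

The opposite direction is a counterpart of [1, Prop. 6] which is uniform in the network.

Theorem 4 (From order to accuracy): For every $n\ge2$ there is $N\le n^C$ with the following property. If $F\in\mathcal E_n$ and $\|\mathbf w_j\|_1\le\Omega$ for all $j$, where $\Omega\ge1$, then

$$\max_K|F|\le\exp(n^C\Omega)\,\max_K|\mathcal T_N\{F\}|.$$

Remark 5 (Dependence on the weights): Biases and output weights are unrestricted in Theorem 4. The function $\sigma(\Omega(x-\frac12))$ shows that the factor must be exponential in $\Omega$.

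## IV. Number of necessary hidden units

Definition 6 (Complexity of a function): A rational function of degree $k$ is a quotient of real polynomials of total degree at most $k$ whose denominator has no zero on $K$. Let $f:K\to[-1,1]$ be measurable. Then $n(f,\varepsilon)$ is the least $n\ge2$ such that $\|f-f_{\rm MLP}\|_2\le\varepsilon$ for some MLP function with $n$ hidden units. Likewise, $r(f,\varepsilon)$ is the least $k\ge2$ such that a rational function of degree $k$ achieves this error.

Theorem 7 (Main result): For every $n_0$, every measurable $f:K\to[-1,1]$ and $0<\varepsilon\le1/3$,

$$\boxed{\ n(f,\varepsilon)\ \ge\ \frac{r(f,2\varepsilon)^{1/C}}{n_0\log(1/\varepsilon)}.\ }$$

The converse for one input is much easier.

Theorem 8 (Sufficient number for one input): If in addition $n_0=1$, then

$$n(f,2\varepsilon)\le\big(r(f,\varepsilon)\log(1/\varepsilon)\big)^C .$$

Corollary 9 (Rapidly approximable functions): Let $f$ be bounded and measurable on $[-1,1]$. Its best $L^2$ errors with $n$ hidden units are $O(n^{-a})$ for every $a$ if, and only if, its best rational errors of degree $n$ are. The same equivalence holds for the property of being $O(\exp(-n^a))$ for some $a>0$. The "only if" parts hold for every number of inputs.

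## V. Conclusions

For one logistic hidden layer, cancellation between units brings at most a polynomial advantage over rational approximation. Every lower bound for rational $L^2$ approximation of a bounded function therefore gives a lower bound on the number of hidden units, without assumptions on the weights. Approximation order and accuracy control each other under the conditions of Section III.

The exponent resulting from the proof is far too large for practical sizing, and its optimal value is open. Theorems 7 and 8 are not proved for the maximum norm, and nothing is claimed for two or more hidden layers.

## Appendix

### Conventions and decomposition

Theorems 2 and 4 are proved on lines, so there is one input until the proof of Corollary 3. Let $N\ge n^{C_0}$ be an integer, where $C_0$ is a large absolute constant. To show that a suitable $C_0$ exists, it suffices to treat large $N$ along an arbitrary sequence of networks with $n=N^{o(1)}$. Asymptotic notation refers to such a sequence, and $A\lesssim B$ means $A\le N^{o(1)}B$. Small positive absolute constants are denoted by $c_0$. Put

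$$X=N^{0.035},\qquad G=N^{10^{-6}},\qquad\eta=1/(100n).$$

By Ingham's theorem [14], for large $y$ and $y^{2/3}\le h\le y$ the interval $[y,y+h]$ contains at least $h/(2\log y)$ primes.

*Terms.* Let $F\in\mathcal E_n$, and suppose that no unit has a pole in $|z|<R$. Write $F_m=F^{(m)}(0)/m!$ and $g(t)=e^t/(1-e^t)$. Since $\sigma(t)=1-\sigma(-t)=g(t)-2g(2t)$, the function $F$ is a polynomial plus at most $2n$ *terms* $a_jg(w_jx-b_j)$ with $w_j\ne0$ and $b_j\ge0$. For $m>n$, partial fractions and the geometric series give the contribution of a term to $F_m$ as

$$a_jw_j^m\sum_{l\in\mathbb Z}(b_j+2\pi\mathrm il)^{-m-1}=a_j\sum_{k\ge1}e^{-kb_j}\frac{(kw_j)^m}{m!}.\tag{2}$$

The summands $l=0$ of the two terms of one unit cancel. If $b_j=0$, only the left side without $l=0$ is used. With $\beta_j=b_j/w_j$, $s_j=2\pi/|w_j|$ and $r_j=a_j/w_j$, the left side is $r_j\sum_l(\beta_j+\mathrm ils_j)^{-m-1}$.

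Choose $b_-\in[N^{0.51},2N^{0.51}]$ and $b_+\in[N^{0.99},2N^{0.99}]$ such that no $b_j$ is within a factor $1+2\eta$ of either. Only the gap $1+\eta$ will be used. A term is *low*, *middle* or *high* if $b_j<b_-$, $b_-<b_j<b_+$ or $b_j>b_+$, respectively. Let

$$l_0=\lceil N^{0.03}\rceil,\qquad k_0=\lceil0.7N/b_+\rceil,\qquad W_0=\{m\in\mathbb N:|m/(k_0b_+)-1|\le\eta/10\}.$$

Then $W_0\subset[0.6N,0.8N]$. Define three sequences:

- $P(m)$ is the sum of the left summands of (2) with $|l|\le l_0$ over the low terms. Cancelling pairs with $l=0$ are omitted.
- $E(m)$ is the sum of the right summands with $k\le k_0$ over the high terms.
- $V(m)$ is the full contribution of the middle terms.

*Interpolation.* Let $\mu$ be a combination of at most $2n$ point masses in $|z/z_\mu-1|\le N^{-3}$, and put

$$\|\mu\|=\max_{0\le k<2n}\Big|\int(z/z_\mu-1)^k\,d\mu\Big|.$$

Let $\varphi$ be holomorphic on $|z/z_\mu-1|\le N^{-2}$. By Newton's formula and Cauchy's estimate for divided differences, $\varphi$ agrees on the support of $\mu$ with a polynomial in $z/z_\mu-1$ of degree below $2n$ whose coefficients are at most $N^{O(n)}\sup|\varphi|$. Hence

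$$\Big|\int\varphi\,d\mu\Big|\le N^{O(n)}\|\mu\|\sup|\varphi|.\tag{3}$$

Interpolating in each variable gives the same estimate on bidiscs, with mixed moments of orders below $2n$ in each variable.

*Groups.* Both $P(m)$ and $m!E(m)$ are power sums $\sum\alpha z^m$ with at most $T\lesssim N^{0.03}$ nodes $z$. Link two nodes of the same sum if $|z-z'|\le N^{-20}\max\{|z|,|z'|\}$. A connected component contains at most one node of each term. With its coefficients it forms a measure $\mu$, called a *group*, whose centre $z_\mu$ is one of its nodes.

*Clusters.* Link two low terms, or two middle terms, if

$$|\beta_j-\beta_{j'}|+|s_j-s_{j'}|\le N^{-10}\max\{s_j,s_{j'}\}.$$

Link two high terms if $|w_j-w_{j'}|\le N^{-10}\max\{|w_j|,|w_{j'}|\}$. The components are called *clusters*. The parameters of a term with least bias in a cluster $c$ receive the index $c$. For a middle cluster, let $A_c$ be the two-variable norm of $\sum_{j\in c}a_j\delta_{(w_j,b_j)}$ with centre $(w_c,b_c)$. Put

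$$\bar P(m)=\max_{\mu\text{ of }P}\|\mu\||z_\mu|^m,\quad\bar E(m)=\max_{\mu\text{ of }E}\frac{\|\mu\||z_\mu|^m}{m!},\quad\bar V(m)=\max_cA_c\Big|\frac{w_c}{b_c}\Big|^m,$$

and $M=\max\{\bar P,\bar E,\bar V\}$. Empty maxima are zero. By (3), $|P|\le e^X\bar P$, $|E|\le e^X\bar E$ and $|V|\le e^X\bar V$ on $W_0$.

### Two lemmas

Lemma 10 (Omitted summands): For $m\in W_0$ and complex $|z|\le R/N$,

$$|F_m-P(m)-E(m)-V(m)|\le\exp(-N^{0.039})M(m),\tag{4}$$

$$\frac{|F^{(2N)}(z)|}{(2N)!}\le e^{O(N)}\Big(M(m)R^{m-2N}+\max_{\mu\text{ of }E}\frac{\|\mu\||z_\mu|^{2N}e^{3|z_\mu z|}}{(2N)!}\Big).\tag{5}$$

*Proof.* Fix a low cluster $c$ and let $\zeta_l=\beta_c+\mathrm ils_c$. Call a prime $\ell\in[0.6l_0,0.8l_0]$ *good* if the nodes $(\beta_j+\mathrm i\ell s_j)^{-1}$, $j\in c$, form a union of groups.

A link from such a node to node $l$ of a term $j'$ implies $|\beta_j-\beta_{j'}|+|\ell s_j-ls_{j'}|\le N^{-18}s_j$. If $l=\ell$, then $j'\in c$. Otherwise $1\le l<2\ell$ and $\ell/l$ is a reduced fraction within $N^{-18}$ of $s_{j'}/s_j$. Distinct fractions of this kind differ by at least $l_0^{-2}$. So each pair $(j,j')$ excludes at most one prime, and all but $4n^2$ primes are good.

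For $k<2n$ the function

$$D_k(l)=\sum_{j\in c}r_j\big((\beta_j+\mathrm ils_j-\zeta_l)/s_c\big)^k$$

is a polynomial in $l$ of degree below $2n$. At good primes, (3) gives $|D_k(\ell)|\le N^{O(n)}|\zeta_\ell|^{m+1}\bar P(m)$. Apply Lagrange interpolation at $2n$ good primes, and then (3) at $\zeta_l$. The summands of $c$ with a fixed index $|l|>l_0$ add up to at most

$$N^{O(n)}|l|^{2n}\,|\zeta_{0.8l_0}/\zeta_l|^{m+1}\bar P(m)\le N^{O(n)}|l|^{2n}(1+l^2/b_-^2)^{-m/2}\bar P(m).$$

The sum over $|l|>l_0$ is at most $\exp(-c_0N^{0.04})\bar P(m)$.

Now fix a high cluster $c$, and put $\mu_\kappa=\sum_{j\in c}a_je^{-\kappa b_j}\delta_{w_j}$, with centre $w_c$. By the same argument, all but $4n^2$ primes $\ell\in[(1-\eta/5)k_0,(1-\eta/10)k_0]$ are good, meaning that the nodes $\ell w_j$, $j\in c$, form a union of groups. Let the good prime $\ell$ maximize $s=e^{\ell b_c}\|\mu_\ell\|$.

Each moment $\psi(\kappa)$ of $e^{\kappa b_c}\mu_\kappa$ is a real exponential sum with at most $2n$ terms and nonpositive exponents. If $s=0$, it vanishes identically. Otherwise, by Descartes' rule, $|\psi|=2s$ has at most $4n$ solutions. Hence $|\psi|\le2s$ between some two consecutive good primes, and so on some interval $[\kappa_0,\kappa_0+1]$ with $\kappa_0\in\mathbb N$. (This device is from [15].)

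The sequence $\psi(\kappa_0+i/2n)$ is a power sum in $i$ with nodes in $(0,1]$. Newton interpolation of $y^i$ at these nodes gives $|\psi(k)|\le k^{O(n)}s$ for integers $k>k_0$, that is,

$$\|\mu_k\|\le k^{O(n)}e^{-(k-\ell)b_c}\|\mu_\ell\|.\tag{6}$$

By (3), $\|\mu_\ell\|\le N^{O(n)}\|\mu\|$ for a group $\mu$ with $z_\mu=\ell w_c(1+O(N^{-9}))$. Moreover,

$$(k/\ell)^m\le e^{(k-\ell)(1+\eta/2)b_+},\qquad b_c\ge(1+\eta)b_+,\qquad k-\ell\ge\eta k_0/10 .$$

So the summands of $c$ with $k>k_0$ add up to at most $\exp(-N^{1-o(1)})\bar E(m)$. This proves (4).

For (5), every pole $\zeta$ of a low or middle term which has not been omitted satisfies $|\zeta|\ge R/2$. Replacing $\zeta^{-m-1}$ by $(\zeta-z)^{-2N-1}$ therefore multiplies the above estimates by $e^{O(N)}R^{m-2N}$. The groups of $E$ are estimated by (3). For the remaining high summands use (6), $2|w_cz|\le b_c/2$ and

$$\sum_{k>k_0}k^{O(n)}(k/\ell)^{2N}e^{-(k-\ell)b_c/2}\le e^{O(N)},$$

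which holds because $\ell b_c\ge0.6N$. $\boxed{\text{qed}}$

The next lemma finds points which avoid given arithmetic progressions, except where divisibility forces a hit. Its counting step is a classical argument going back to Vinogradov.

Lemma 11 (Sample points): Let $N^{0.009}\le L\le N$. Let $N^{o(1)}$ pairs $(\alpha,\vartheta)$ of positive numbers be given, with $\alpha\le N$ and $\vartheta\max\{1,\alpha L\}\le N^{-0.1}$. Call a pair *resonant* if $|\alpha-d|\le G^{42}\vartheta\alpha$ for an integer $d$; this $d$ is then unique and positive. Let $Q$ be the set of all positive divisors of these $d$.

Then $|Q|\lesssim1$, and there are points $t_q\in[L,(1+G^{-40})L]$, $q\in Q$, at mutual distance at most $G^{-220}L$, such that for each pair and each $q$:

1) if the pair is resonant and $q\mid d$, then $dt_q\in\mathbb Z$;
2) otherwise, $\operatorname{dist}(\alpha t_q,\mathbb Z)>\vartheta\alpha L$.

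*Proof.* The divisor bound gives $|Q|\lesssim1$. The points will be $t_q=\ell/q$ with $\ell$ prime, so 1) holds. Fix $q$ and a pair to which 2) applies. Put $\epsilon=\vartheta\alpha L$, $a=\alpha/q$, $H=qL$ and $\delta=G^{-41}$. Call $\ell\in[H,2H]$ *bad* if $\operatorname{dist}(\ell a,\mathbb Z)\le\epsilon$.

Suppose that more than $\delta H$ primes are bad. Two of them differ by some $v\le2/\delta$, so $va=u+\xi$ with $u\in\mathbb Z$ and $|\xi|\le2\epsilon$. Along a residue class modulo $v$, the number $\ell a$ moves modulo one in steps $\xi$. For $\xi\ne0$ this gives

$$\delta H\le v\,(H|\xi|/v+2)\,4\epsilon/|\xi|.$$

Thus $|\xi|/v\le16\epsilon/(\delta H)$, which also holds for $\xi=0$. A bad prime then satisfies $\operatorname{dist}(\ell u/v,\mathbb Z)\le33\epsilon/\delta<1/v$. Since $\ell>v$, it follows that $v\mid u$. But then $|\alpha-qu/v|\le16G^{41}\vartheta\alpha$, which is case 1), a contradiction.

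Choose $\lfloor G^{180}\rfloor$ disjoint half-open intervals $J\subset[L,(1+G^{-40})L]$ of length $G^{-220}L$. Each $qJ$ contains at least $c_0G^{-220}H/\log N$ primes. Summing over all pairs and all $q$, only $\lesssim G^{179}$ intervals can have the property that, for some $q$, every prime of $qJ$ is bad for some pair. Any other interval contains the required points. $\boxed{\text{qed}}$

### The main estimate

Proposition 12 (Limited cancellation): Some $m\in W_0$ satisfies $|F_m|\ge\exp(-N^{0.039})M(m)$.

*Proof.* Suppose not. Then $M>0$ and, by (4),

$$|P+E+V|\le2\exp(-N^{0.039})M\quad\text{on }W_0.\tag{7}$$

On some interval $W\subset W_0$ of length $N^{1-o(1)}$, the function $\bar V$ is a single geometric sequence. After rescaling $x$ and $F$, either $\bar V\equiv1$ or $\bar V\equiv0$ on $W$.

*Step 1: $\bar P$ and $\bar E$ are not much larger than $\bar V$.* Every group $\mu$ of $P$ satisfies the Turán-type inequality (compare [16])

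$$\|\mu\||z_\mu|^m\le e^X\max_{0\le i\le X}|z_\mu|^{-i}|P(m+i)|,\tag{8}$$

and the same holds for $m!E(m)$. To see this, scale to $z_\mu=1$, let $z_i$ be the nodes of $\mu$, and let $z'$ run over the other nodes. The polynomial

$$\prod_{z'}\Big(1-\prod_i\frac{z-z_i}{z'-z_i}\Big)$$

equals one at all $z_i$ and zero at all $z'$. Multiply it by the interpolant of $(z-1)^kz^{-m}$ at the $z_i$. The product has degree $O(nT)$ and coefficients $N^{O(nT)}$, and it expresses the $k$-th moment of $\mu$ through the values $P(m+i)$. This gives (8).

Split $W$ into $O(T)$ intervals on which the maximizing groups for $\bar P$ and $\bar E$ are fixed. Unless one of these sequences vanishes identically, on each interval $\log\bar P$ is affine and $\log\bar E$ has second differences at most $-1/(2N)$. So the truth values of

$$\bar P\ge e^{4X}\max\{\bar E,\bar V\},\qquad\bar E\ge e^{4X}\max\{\bar P,\bar V\}\tag{9}$$

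change $O(T)$ times. Call $m$ *regular* if $[m,m+X]$ lies in one interval and contains no such change. All but $O(TX)$ indices are regular.

At a regular index neither inequality in (9) holds. Indeed, the first one and (7) would give $|P|\le3e^{-3X}\bar P$ on $[m,m+X]$, contrary to (8), and the second is symmetric. The curvature also shows that $e^{-4X}\le\bar P/\bar E\le e^{4X}$ for only $O(T\sqrt{XN})$ indices. Hence $\max\{\bar P,\bar E\}\le e^{4X}\bar V$ with at most $N^{0.6}$ exceptions. In particular $\bar V\equiv1$.

Convexity of $\log\bar P$ gives $\bar P\le e^{4X}$ except near the ends of $W$. There $\bar E\le e^{8X}$ at regular indices, and convexity of $\log(m!\bar E)$ bridges the gaps of length $O(TX)$. After shrinking $W$,

$$W=[m_0-\Delta,m_0+\Delta],\qquad\Delta=N^{1-o(1)},\qquad\bar P,\bar E\le e^{9X}\text{ on }W.\tag{10}$$

Call a quantity *negligible* if it is $O(\exp(-N^{c_0}))$. From now on $|m-m_0|\le\Delta/2$. By (7), $P+E+V$ is negligible.

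If $|m-|z_\mu||\ge N^{0.52}$, moving $m$ towards $|z_\mu|$ by $\lfloor N^{0.52}/2\rfloor$ multiplies $|z_\mu|^m/m!$ by at least $\exp(c_0N^{0.04})$. Therefore (10) implies

$$E(m)\text{ is negligible unless }\big|m-k|w_j|\big|\le2N^{0.52}\text{ for a high term }j\text{ and some }k\le k_0.\tag{11}$$

*Step 2: Bands.* Discard the middle clusters with $\big|\log|w_c/b_c|\big|\ge G/N$. They are negligible because $\bar V\equiv1$ on $W$. Link the remaining middle terms if $|\log(b_j/b_{j'})|\le G^5/\sqrt N$. The components are unions of clusters and are called *bands*. For a band $B$ choose one of its biases $b_B$; all the others are $b_B(1+O(G^6/\sqrt N))$. Put $\tau_B=b_B/\sqrt N\in[N^{0.01},2N^{0.49}]$ and

$$h_B(\kappa,m)=\sum_{j\in B}a_je^{-\kappa b_j}\frac{(\kappa w_j)^m}{m!},\qquad\hat h_B(\nu,m)=\sum_{j\in B}\frac{a_jw_j^m}{(b_j+2\pi\mathrm i\nu)^{m+1}},$$

with $h_B=0$ for $\kappa<0$. Then $\hat h_B$ is the Fourier transform of $h_B$ in $\kappa$, and $B$ contributes

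$$V_B(m)=\sum_kh_B(k,m)=\sum_l\hat h_B(l,m).$$

Let $\varpi(m,y)=y^me^{-y}/\Gamma(m+1)$. By (3), a cluster $c$ contributes at most $N^{O(n)}\varpi(m,(1-N^{-2})\kappa b_c)$ to $h_B$, and at most $N^{O(n)}(1+\nu^2/b_c^2)^{-m/2}$ to $\hat h_B$. These contributions are negligible, also after summation or integration, outside

$$|\kappa b_c-m|\le G\sqrt N\qquad\text{and}\qquad|\nu|\le G\tau_B,\tag{12}$$

respectively. In particular $S(m):=\max_B\|h_B(\cdot,m)\|_{L^2(\mathbb R)}\le\exp(N^{o(1)})$.

For a lower bound, let $c$ be the cluster with $A_c=|w_c/b_c|=1$, and let $B$ be its band. Put $\xi_j=w_j/w_c$ and $y_j=e^{1-b_j/b_c}$. For $0\le i,i'=O(n^2)$, Stirling's formula shows that $|h_B((m_0+i')/b_c,m_0+i)|$ is comparable to

$$N^{-1/2}\Big|\sum_{j\in B}a_j\xi_j^{m_0+i}y_j^{m_0+i'}\Big|.$$

For $j'\in B\setminus c$, the polynomial $q_{j'}=(\xi-\xi_{j'})^2+(y-y_{j'})^2$ is at least $N^{-30}$ at the points of $c$. Repeat the proof of (8) with

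$$\prod_{j'\in B\setminus c}\Big(1-\prod_{j\in c}\big(1-q_{j'}/q_{j'}(\xi_j,y_j)\big)\Big).$$

It follows that one of these values of $|h_B|$ is at least $N^{-O(n^2)}$. By $\sup|h_B|\le\int|\hat h_B|$, (12) and Plancherel's identity, $S(m)\ge\exp(-N^{o(1)})$ for some $m=m_0+O(n^2)$.

Put $D=N/G$, and let the integer $m_*$ maximize $S(m)e^{-|m-m_0|/D}$. Then $|m_*-m_0|\lesssim D$, the number $S:=S(m_*)$ is at least $\exp(-N^{o(1)})$, and $S(m)\le e^{10}S$ for $|m-m_*|\le10D$. For these $m$, (12) and the Cauchy–Schwarz inequality give

$$|h_B|\lesssim(G\tau_B)^{1/2}S,\qquad|\hat h_B|\lesssim(G/\tau_B)^{1/2}S,\qquad|V_B|\lesssim(G\tau_B)^{1/2}S.\tag{13}$$

The last bound holds because at most one integer $\kappa$ satisfies (12) for a cluster of $B$. For the same reason,

$$V_B(m)\text{ is negligible unless }\operatorname{dist}(m,b_B\mathbb Z)\le G^7\sqrt N.\tag{14}$$

*Step 3: Bounds for $P$ and $E$ in terms of $S$.* Let $Z$ be the set of indices $|m-m_*|\le10D$ which are exceptional in (11), or in (14) for a band with $\tau_B\ge N^{0.1}$. Then $|Z|\le DN^{-0.09}$, and $|P|\lesssim GN^{0.05}S$ outside $Z$.

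Let $|m-m_*|\le5D$. Since $2T|Z|<\lfloor D/T\rfloor$, there is an integer $1\le h\le D/T$ with $m+ih\notin Z$ for all $0<|i|\le T$. The sequence $i\mapsto P(m+ih)$ satisfies a linear recurrence of order at most $T$ with constant coefficients. Solving it for the term with the largest coefficient gives

$$|P(m)|\le\sum_{0<|i|\le T}|P(m+ih)|\le N^{0.09}S.\tag{15}$$

Consequently $|E(m)|\le N^{0.25}S$. Counting the indices in (11) and (14) yields

$$\frac1D\sum_{|m-m_*|\le D}\Big(|E(m)|+\sum_{\tau_B\ge N^{0.3}}|V_B(m)|\Big)\le N^{-0.149}S.\tag{16}$$

*Step 4: Test functionals.* Let $B_*$ be a band attaining $S$ at $m_*$, and let $\tau=\tau_{B_*}$. Depending on $\tau$, one of the two sides of (2) is used. In each case the following are defined: numbers $\Sigma,L,b_*$, linear functionals $\Lambda_t$ on sequences, functions $\Psi_{B,d}$, and a list of pairs for Lemma 11.

*Case A: $\tau\ge N^{1/4}$.* Put $\Sigma=\tau^{1/2}S\ge N^{1/8}S$. By (12), there is $L$ with $|h_{B_*}(L,m_*)|\ge\Sigma/G$. Put $b_*=m_*/L$. Let $\Lambda_t$ be evaluation at an integer $m(t)\equiv m_*\pmod2$ nearest to $tb_*$, and let

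$$\Psi_{B,d}(t)=h_B(dt,tb_*),\qquad\alpha_B=b_*/b_B.$$

For noninteger $m$, read $w_j^m/m!$ as $(\operatorname{sgn}w_j)^{m_*}|w_j|^m/\Gamma(m+1)$. The list consists of

- $(\alpha_B,G^{10}/\sqrt N)$ for the bands with $\tau_B\ge N^{0.2}$,
- $(b_*/|w_j|,N^{-0.47})$ for the high terms with $|w_j|\ge(1-\eta/5)b_+$. By the choice of $k_0$, no other high terms matter in (11).

*Case B: $\tau<N^{1/4}$.* Put $\Sigma=\tau^{-1/2}S\ge N^{-1/8}S$. By (13), the range $|\nu|\le\tau/G^2$ carries only $o(S^2)$ of $\int|\hat h_{B_*}(\nu,m_*)|^2d\nu=S^2$. So $|\hat h_{B_*}(L,m_*)|\ge\Sigma/G$ for some $L\in[\tau/G^2,G\tau]$.

Let $\chi(t)=\exp(1-1/(1-t^2))$ on $(-1,1)$, and zero elsewhere. Integration by parts gives the standard bound $|\int\chi(t)e^{\zeta t}dt|=O(\exp(|\operatorname{Re}\zeta|-c_0\sqrt{|\zeta|}))$. By Poisson summation,

$$\frac1D\Big|\sum_m\chi\Big(\frac{m-m_*}D\Big)z^m\Big|=O\Big(e^{-c_0\sqrt{D|\arg z|}}\max_{|m-m_*|\le D+1}|z|^m\Big).\tag{17}$$

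Define

$$H_B(\nu,\omega)=\frac1D\sum_m\chi\Big(\frac{m-m_*}D\Big)e^{\mathrm i(m+1)\omega}\hat h_B(\nu,m).$$

By (3) and (17), the contribution of a cluster $c$ is negligible unless

$$\operatorname{dist}\big(\omega-\arctan(2\pi\nu/b_c),\ \pi\mathbb Z\big)\le G^2/N.\tag{18}$$

Fourier inversion at $m_*$ therefore gives $\omega_*$ with $|H_{B_*}(L,\omega_*)|\ge\Sigma/G^3$. By (18), one can write $\omega_*=\omega(L)$, where $\omega(t)=\omega_0+\arctan(2\pi t/b_*)$ with $\omega_0\in\pi\mathbb Z$ and $b_*>0$. Let

$$\Lambda_tY=\frac1D\sum_m\chi\Big(\frac{m-m_*}D\Big)e^{\mathrm i(m+1)\omega(t)}Y(m),\qquad\Psi_{B,d}(t)=H_B(dt,\omega(t)),\qquad\alpha_B=b_B/b_*.$$

The list consists of

- $(\alpha_B,G^{10}/\sqrt N)$ for the bands with $\tau_B<N^{0.3}$,
- $(b_j/b_*,N^{-0.4})$ for the low terms with $b_j>0$.

In both cases $|\Psi_{B_*,1}(L)|\ge\Sigma/G^3$. By (12) or (18), $b_*=b_c(1+O(G^4/\sqrt N))$ for a cluster $c\subset B_*$. Bands are separated by $G^5/\sqrt N$, so the same criteria show that

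$$\Psi_{B,1}(t)\text{ is negligible for }B\ne B_*\text{ and }|t-L|\le L/G.\tag{19}$$

Both lists satisfy the hypotheses of Lemma 11. For bands, $\vartheta\alpha L$ is $O(G^{10}/\tau_B)$ in Case A and $O(G^{11}\tau_B/\sqrt N)$ in Case B. The other pairs have $\alpha L\le N^{0.02}$. They also have $\alpha\le1-\eta/2$, because of the gaps at $b_\pm$, and hence are not resonant. The band $B_*$ is listed and is resonant with $d=1$.

*Step 5: Slow variation.* Suppose that $|\alpha_B-d|\le\alpha_BG^k/\sqrt N$ for an integer $d\ge1$, where $k\in\{7,52\}$. Then

$$|\Psi_{B,d}'(t)|\le G^{4k+5}\,\Sigma/L\qquad\text{for }|t-L|\le L/G.\tag{20}$$

The proof uses the following fact. Let $\varphi$ be holomorphic and bounded by $e^Y$ on $|z|\le4$, where $Y\ge1$, and let $|\varphi|\le1$ on a $c_0Y^{-2}$-dense subset of $[-1,1]$. Then $\varphi=O(1)$ and $\varphi'=O(Y^2)$ on $[-1,1]$. This is Markov's inequality applied to the Taylor polynomial of degree $\lceil10Y\rceil$.

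In Case A, Stirling's formula gives $|\varpi(m,y)|\le\exp(O(G^{2k}))$ for complex $m=m_*+O(D)$ and $y=m+O(G^k\sqrt N)$. So (3) bounds $|h_B|/(G\Sigma)$ by $e^Y$ at these arguments, with $Y=G^{2k+1}$. For real $\kappa$ and integers $m\equiv m_*\pmod 2$, (13) bounds it by one.

Apply the fact first to $m\mapsto h_B(dt,m)$ near $tb_*$, on the scale $\sqrt N$. This gives $\Psi_{B,d}(t)=O(G\Sigma)$ for real $t$, and

$$|h_B(dt,m(t))-\Psi_{B,d}(t)|\le N^{-0.4}\Sigma.\tag{21}$$

A second application, to $z\mapsto\Psi_{B,d}(L+zL/G)$, gives (20).

In Case B, (13) directly gives $\Psi_{B,d}(t)=O(G\Sigma)$ for real $t$. For complex $|t-L|\le4L/G$, put $y=2\pi t/b_*=O(G/\sqrt N)$. For $b$ in the disc used in (3) around a bias of $B$, one has $y':=2\pi dt/b=y(1+O(G^k/\sqrt N))$. Thus

$$\big|(1+\mathrm iy')^{-m-1}e^{\mathrm i(m+1)\arctan y}\big|\le\exp\big(O(N|y'-y|+N|y|^2)\big)\le\exp(O(G^{k+2})).$$

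So (3) again gives the complex bound with $Y=G^{2k+1}$, and (20) follows.

*Step 6: Möbius inversion.* Take the points $t_q$ of Lemma 11. For every $q\in Q$,

$$\Lambda_{t_q}(P+E+V)=\sum_{B\text{ resonant},\ q\mid d_B}\Psi_{B,d_B}(t_q)+O(N^{-0.02}\Sigma).\tag{22}$$

Indeed, a band in the sum contributes its summand with the integer index $d_Bt_q$, up to the error (21) in Case A. All other integers are at distance at least $1/2$ from $\alpha_Bt_q$, so its other summands are negligible by (12) or (18). The remaining listed bands are negligible by Lemma 11, part 2), and the same criteria. The other parts are handled as follows.

- In Case A, $E$ is negligible by part 2) and (11). The sequence $P$ and the unlisted bands are bounded by (15) and (13).
- In Case B, $E$ and the unlisted bands are bounded by (16). Every node $z$ of $P$ has $|\arg(ze^{\mathrm i\omega(t_q)})|\ge N^{-0.91}$, by part 2) if $b_j>0$ and trivially if $b_j=0$. So $\Lambda_{t_q}P$ is negligible by (3), (10) and (17).

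The left side of (22) is negligible. Multiply (22) by the Möbius function of $q$ and sum over $Q$. By (20) with $k=52$, replacing each $t_q$ by $t_1$ in the sum causes a total error $\lesssim G^{213-220}\Sigma$. Then all bands with $d_B>1$ cancel, and (19) leaves

$$|\Psi_{B_*,1}(t_1)|\lesssim G^{-7}\Sigma.$$

On the other hand, (20) with $k=7$ gives $|\Psi_{B_*,1}(t_1)|\ge(G^{-3}-G^{33-40})\Sigma$. This is a contradiction. $\boxed{\text{qed}}$

### Proof of Theorem 2

Restrict $F$ to the line and normalize so that $|F|\le1$ on $[-1,1]$. By (1), no unit has a pole in the unit disc. Take $N=\lceil n^{C_0}\rceil$. For real $|x|\le1/2$, let $\rho(x)$ be the largest radius, at most $N^{-3}$, such that $|F|\le e^{2N}$ on the disc of this radius around $x$. The function $\rho$ is positive and continuous.

Suppose that $\rho(0)<N^{-6}$. As in Zalcman's rescaling argument [17], choose $x_0$ maximizing $(1/2-|x|)/\rho(x)$, and put $\rho=\rho(x_0)$. Then $\rho<N^{-6}$, the maximum of $|F|$ on $|z-x_0|\le\rho$ equals $e^{2N}$, and $\rho(x_\pm)\ge\rho/2$ at $x_\pm=x_0\pm N^4\rho$.

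Use the decomposition at the base point $x_0$, with $R=1/2$. Moving the base point to $x_\pm$ changes each bias by $O((1+b_j)/N)$. So the same $b_\pm$, high terms and nodes of $E$ can be used there, and a group $\mu$ of $E$ becomes $\mu_\pm=e^{z(x_\pm-x_0)}\mu$. At each of the three base points, Proposition 12 and Cauchy's estimate give an $m\in W_0$ with $M(m)\rho^m\le e^{4N}$.

Multiply (5) at $x_0$ by $\rho^{2N}$ and let $|z|\le\rho$. The first summand is at most $e^{O(N)}N^{-N}$. So is the contribution of a group with $|z_\mu|\rho\le1$, since $m!/(2N)!\le N^{-N}$.

If $|z_\mu|\rho>1$, choose the sign with $z_\mu(x_\pm-x_0)>0$. Then $\|\mu_\pm\|\le e^{4N}N!$, and (3) gives

$$\|\mu\|\le e^{5N}N!\,\exp(-N^4|z_\mu|\rho/2).$$

Such a group contributes at most $\exp(-N^3)$.

Hence on $|z-x_0|\le\rho$ the function $F$ differs by at most one from its Taylor polynomial of degree $2N-1$. This polynomial is bounded by two on the real diameter, and so by $2(1+\sqrt2)^{2N}$ on the disc, by the Bernstein–Walsh inequality. This contradicts the maximum $e^{2N}$.

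Therefore $|F|\le e^{2N}$ on $|z|\le N^{-6}$, while $|F|\le1$ on the real diameter. The two-constants theorem on both half discs gives $\log|F(z)|\le O(N^7|z|)$. So $|F(z)|\le2$ for $|z|\le N^{-8}$, and Cauchy's estimate gives the bound on the derivatives. $\boxed{\text{qed}}$

### Proof of Theorem 4

Restrict $F$ to $t\mapsto t\mathbf x$ with $\mathbf x\in K$, and take $N=\lceil n^{C_0}\rceil$. At every real base point $t$ one may use $R=1/\Omega$. Put $\rho=R/N$ and $J(t)=\max_{m<2N}|F^{(m)}(t)|\rho^m/m!$.

All groups of $E$ satisfy $|z_\mu|\rho\le2k_0/N\le1$. By (5) and Proposition 12, the Taylor remainder of order $2N$ on $|z-t|\le\rho$ is at most $e^{O(N)}N^{-N}J(t)\le J(t)$. So $|F|\le(2N+1)J(t)$ on this disc, and

$$J(t')\le4^N(2N+1)J(t)\qquad\text{for }|t'-t|\le\rho/2 .$$

After $\lceil2N\Omega\rceil$ steps, $|F(\mathbf x)|\le\exp(O(N^2\Omega))J(0)$. Finally, $J(0)\le(1+\sqrt2)^{2N}\max_K|\mathcal T_{2N}\{F\}|$. The theorem follows, with Taylor degree $2N$. $\boxed{\text{qed}}$

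### Proof of Corollary 3

Put $\rho=\delta/((n+1)n_0)$. The set $\{\|\mathbf x\|>1-\rho\}$ and the $n$ slabs $\{|\mathbf w_j\cdot\mathbf x+\theta_j|<\rho\|\mathbf w_j\|_1\}$ each have measure at most $n_0\rho$. Outside them, apply Theorem 2 to $\rho\mathbf v$. For the last assertion apply it to $\mathbf v/\Omega$. $\boxed{\text{qed}}$

### Proof of Theorem 7

Let $F$ be an MLP function with $n$ units and $\|f-F\|_2\le\varepsilon$, so that $\|F\|_2\le2$. Here $C$ is the constant of Theorem 2, and "polynomially bounded" means at most $(nn_0\log(1/\varepsilon))^{O(1)}$.

Let $\lambda_1,\dots,\lambda_L$, $L\le n+2n_0$, be the affine functions $1\pm x_i$ and $(\mathbf w_j\cdot\mathbf x+\theta_j)/\|\mathbf w_j\|_1$ for $\mathbf w_j\neq0$. If one of them has no zero on $K$, subtract its value of least modulus on $K$. This only decreases its modulus on $K$, and now all $|\lambda_j|\le2$ there. Put

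$$\rho=\min_j|\lambda_j|,\qquad\delta=\varepsilon^2/(32n_0L),\qquad K'=\{\mathbf x\in K:\rho(\mathbf x)\ge\delta/2\},\qquad A=\max_{K'}|F|.$$

Let $\mathbf x$ maximize $\rho^{n_0}|F|$ on $K$. Within distance $\rho(\mathbf x)/2$ of $\mathbf x$ one has $|F|\le2^{n_0}|F(\mathbf x)|$. By Theorem 2, $|F|\ge|F(\mathbf x)|/2$ within distance $\rho(\mathbf x)/(2^{n_0+4}n^C)$. Integration gives $\rho^{n_0}|F|\le4(2^{n_0+4}n^C)^{n_0}$ on $K$. Hence $\log A$ is polynomially bounded.

Put $\gamma=n^{-C}/48$. Take the nodes $\pm2(1+\gamma)^{-i}$, $i=0,1,\dots$, down to the first of modulus below $\gamma\delta$. Their number $H$ is polynomially bounded, and each $t\in[-2,2]$ is within $\gamma\max\{|t|,\delta\}$ of a node. Consider Shepard's rational partition of unity [18],

$$\phi_s(t)=\frac{(t-s)^{-2q}}{\sum_{s'}(t-s')^{-2q}}.$$

These functions have degree at most $2qH$ and a common positive denominator. On $[-2,2]$ one has $\phi_s(t)\le4^{-q}$ in each of two situations:

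- $|s|\ge\delta$ and $|t-s|\ge3\gamma|s|$,
- $|s|<\delta$ and $|t|\ge2\delta$.

For each tuple $\mathbf s$ of $L$ nodes of modulus at least $\delta$, let

$$\Phi_{\mathbf s}=\prod_j\phi_{s_j}\circ\lambda_j,\qquad K_{\mathbf s}=\{\mathbf x\in K:|\lambda_j(\mathbf x)-s_j|\le3\gamma|s_j|\text{ for all }j\}.$$

If $K_{\mathbf s}$ is empty, put $p_{\mathbf s}=0$. Otherwise let $p_{\mathbf s}$ be the Taylor polynomial of $F$ of degree $k$ at some $\mathbf x_{\mathbf s}\in K_{\mathbf s}$.

For $\mathbf x\in K_{\mathbf s}$, the vector $\mathbf v=(\mathbf x-\mathbf x_{\mathbf s})/(24\gamma)$ changes each $\lambda_j$ by at most $|s_j|/4$. So (1) holds at $\mathbf x_{\mathbf s}$, and the segment lies in $K'$. The same is true of $\mathbf v=\delta(\mathbf x-\mathbf x_{\mathbf s})/8$ for any $\mathbf x\in K$. Theorem 2 gives

$$|F-p_{\mathbf s}|\le2^{1-k}A\ \text{ on }K_{\mathbf s},\qquad|p_{\mathbf s}|\le A':=2(k+1)(8n^C/\delta)^kA\ \text{ on }K.$$

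Let $\mathcal R=\sum_{\mathbf s}\Phi_{\mathbf s}p_{\mathbf s}$, a rational function of degree at most $k+2qHL$. Let $\Phi=\sum_{\mathbf s}\Phi_{\mathbf s}$ on $K'$, and $\Phi=0$ elsewhere. Then $0\le\Phi\le1$. Since $K_{\mathbf s}\subset K'$ and $\Phi_{\mathbf s}\le4^{-q}$ outside $K_{\mathbf s}$,

$$|\Phi F-\mathcal R|\le2^{1-k}A+H^L4^{-q}(A+A')\quad\text{on }K.$$

Moreover $1-\Phi\le LH4^{-q}$ wherever $\rho\ge2\delta$, which excludes a set of measure at most $\varepsilon^2/16$. Choose first $k$ and then $q$, both polynomially bounded, so that $|\Phi F-\mathcal R|\le\varepsilon/2$ and $\|1-\Phi\|_2\le\varepsilon/2$. Then

$$\|f-\mathcal R\|_2\le\|\Phi(f-F)\|_2+\|(1-\Phi)f\|_2+\|\Phi F-\mathcal R\|_2\le2\varepsilon.\qquad\boxed{\text{qed}}$$

### Proof of Theorem 8

Let $\mathcal R$ have degree $k\ge2$ and $\|f-\mathcal R\|_2\le\varepsilon$. Let $Z$ be the set of real parts of its poles. Take the maximal dyadic subintervals $J$ of $[-1,1]$ with $|J|\le\operatorname{dist}(J,Z)/(10k)$, and keep those with $|J|\ge\delta:=c_0\varepsilon^2/k^2$. There are $O(k^2\log(1/\delta))$ of them, and they cover all but a set of measure $\varepsilon^2/16$.

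On the disc of radius $2|J|$ around the centre of $J$, the modulus of the denominator varies by a bounded factor. The Nikolskii and Bernstein–Walsh inequalities for the numerator give $|\mathcal R|\le e^{O(k)}\delta^{-1/2}$ there. So a Taylor polynomial of degree $k'=O(k+\log(1/\delta))$ approximates $\mathcal R$ within $\varepsilon/4$ on $J$.

The resulting piecewise polynomial, set to zero on the uncovered part, is within $3\varepsilon/2$ of $f$. It is a polynomial plus a combination of translates of $\psi_i(y)=\operatorname{sgn}(y)y^i$, $i\le k'$. The number of translates and the logarithms of their coefficients are at most $(k\log(1/\varepsilon))^{O(1)}$.

Polynomials of degree $i$ are locally uniform limits of MLP functions with $O(i+1)$ units [3]. It therefore suffices to approximate $\psi_i$ in $L^2[-2,2]$ within $e^{-q}$, for $q\ge i+2$, by $q^{O(1)}$ units.

For $i=0$ use $\tanh(wy)$ with large $w$. For even $i\ge2$, the partial fraction expansion of $\tanh u=\sum_{j\text{ odd}}t_ju^j$ gives, for $|y|<2\pi$,

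$$\int_0^4\tanh(y/s)\,s^{i-1}ds=c_i\psi_i(y)-\sum_{j\text{ odd}}\frac{t_j4^{i-j}}{j-i}y^j,\qquad c_i=(-1)^{i/2}\pi\sum_{l>0\text{ odd}}\Big(\frac2{\pi l}\Big)^{i+1}.$$

On $[-3,3]$ the series can be truncated at degree $O(q)$, and the integral can be restricted to $O(q)$ dyadic intervals in $s$. For real $y$, the function $\tanh(y/s)$ is uniformly bounded in $|\arg s|\le\pi/3$. Hence Gauss quadrature with $O(q)$ nodes per interval suffices, and this approximates $\psi_i$ uniformly on $[-3,3]$ by $O(q^2)$ units. For odd $i$, take a difference quotient of the approximation to $\psi_{i+1}$, with step $e^{-O(q)}$ and correspondingly increased accuracy. $\boxed{\text{qed}}$

### Proof of Corollary 9

Scale $f$ so that $|f|\le1$, and apply Theorems 7 and 8 with $\varepsilon=n^{-a}$ or $\varepsilon=\exp(-n^a)$. For large $n$, the size of the other approximator is at most $n^{2C}$ or $n^{2C(1+a)}$, respectively. Best errors are monotone in the size, so both rates carry over. $\boxed{\text{qed}}$
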